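\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ps}{\mathcal{P}_{\mathrm{s}}}
\newcommand{\Rot}{\mathrm{Rot}}
\title{On serial arms with revolute joints: From boundedness of the mass matrix back to physical consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Physical consistency of inertial parameters keeps the mass matrix of a robot positive definite. We determine when it is also necessary, for serial arms with $n$ unlimited revolute joints and distinct consecutive axes. For $n\ge2$, every parameter vector whose mass matrix is positive definite in all configurations shares this matrix with physically consistent parameters if and only if the arm is planar. For $n\ge3$ and with the triangle inequalities dropped, the same holds if and only if the arm is planar or spherical. These results extend to uniform bounds under time-dependent parameters. For long spatial arms, no other linear matrix inequality closes the gap: if an arm contains a sufficiently large absolute number of disjoint dexterous segments, then none describes positive definiteness exactly, whatever its size and number of auxiliary variables. Thus, arms built by repeating a module admit such a description at every length exactly when they are planar or spherical. Finally, the greatest lower uniform bound of the mass matrix is NP-hard to approximate within any constant factor, even for physically consistent snake arms. For bounded link lengths and parameters, it can be approximated to additive error $\varepsilon$ in time polynomial in $n/\varepsilon$.

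\section{Introduction}
Simulation and model-based control invert the mass matrix $M(q,\Theta)$ or use it in a Lyapunov function. They need bounds
\begin{align}\label{bounds}
\alpha_1\mathrm I_n\preceq M(q,\Theta(t))\preceq\alpha_2\mathrm I_n\quad\text{for all }q\in\R^n,\ t\ge0,
\end{align}
with $0<\alpha_1\le\alpha_2<\infty$, where $\Theta(t)$ holds true or estimated inertial parameters. The usual route to \eqref{bounds} constrains each link separately. Yoshida and Khalil \cite{yoshida} look for links with positive definite inertias that reproduce the identified dynamics, and Sousa and Cortes\~ao \cite{sousa} express this by linear matrix inequalities (LMIs). Full physical consistency adds the triangle inequalities \cite{traversaro}. It is again an LMI \cite{wensing} and is preserved by natural adaptation \cite{lee}. Kaufmann and Reger \cite{kr}, extending \cite{ghorbel}, show under conditions on the kinematics that upper bounded, uniformly physically consistent parameters yield \eqref{bounds}.

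All of these conditions are sufficient. When the property itself is wanted, it is tested by sampling: Oaki et al.\ \cite{oaki} audit a seven-joint arm at $221{,}875$ poses and note that this gives no certificate. We therefore ask what is lost by imposing physical consistency in place of \eqref{bounds}, and whether a better condition of the same kind exists.

\subsection{Contribution and outline}
Section~\ref{sec:model} describes the motions of a serial revolute arm link by link. In Section~\ref{sec:converse}, we classify the arms on which nothing is lost. They are the planar ones for physical consistency ($n\ge2$), and the planar and spherical ones for the weaker condition of \cite{yoshida,sousa} ($n\ge3$). This decides the converse of (\cite{kr}, Corollary~1) for these arms. Section~\ref{sec:exact} treats the exact condition. We show that the best constant $\alpha_1$ is hard to approximate in relative terms for one standard design, but tractable in absolute terms for all arms with bounded link lengths. We then prove that no LMI is exact for any arm with sufficiently many dexterous segments, which gives a dichotomy for all periodic designs. The number of segments required is large, so this last result does not cover six- or seven-joint arms, whereas the classification does. Section~\ref{sec:conclusion} discusses related work, and the two longest proofs are in the Appendix.

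\subsection{Notation}
As in \cite{kr}, $\Phi\in\R^{10}$ collects the mass $m$, the first moment $h$ and the inertia matrix $I$ of a link, and
\begin{align}
f(\Phi)=\begin{pmatrix}\frac12\mathrm{tr}(I)\mathrm I_3-I&h\\h^\top&m\end{pmatrix},\qquad
Z(\Phi)=\begin{pmatrix}m\mathrm I_3&-\mathcal S(h)\\-\mathcal S(h)^\top&I\end{pmatrix},
\end{align}
where $\mathcal S(h)x=h\times x$. A twist $V=(v,\omega)$ is identified with the velocity field $V(x)=v+\omega\times x$. For $y\in\R^3$, the twist $V+y$ is the field $V(x)+y$. We write $\omega\parallel u$ if $\omega\times u=0$.

\section{Revisiting the mass matrix of a serial arm}\label{sec:model}
\paragraph{Model} The arm has links $0,\dots,n$, where link $0$ is the fixed base. Joint $l$ is revolute and unlimited. Its axis $\ell_l$, with unit direction $a_l$, is fixed in links $l-1$ and $l$. The following holds throughout.
\begin{assumption}
Consecutive axes are distinct lines.
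\end{assumption}
The arm is \emph{planar} if all axes are parallel and \emph{spherical} if they have a common point. We label the points of all links by their positions in a reference configuration, which we may choose freely. Let $S_l$ be the twist of unit rotation about $\ell_l$, and let $\Rot_l(\vartheta)$ turn twists about $\ell_l$. A \emph{motion} is a sequence
\begin{align}\label{motion}
V_0=0,\qquad V_l=\Rot_l(-q_l)V_{l-1}+\dot q_lS_l,\qquad\text{and}\qquad \dot q^\top M(q,\Theta)\dot q=\sum_{l=1}^nE_l(V_l).
\end{align}
Here $\Theta=(\Phi_1,\dots,\Phi_n)$, and $E_l(V)=V^\top Z(\Phi_l)V$ is the \emph{inertial form} of link $l$. Inertial forms are the expressions $m|v|^2+2h\cdot(v\times\omega)+\omega^\top I\omega$. They are spanned by the forms $|V(x)|^2$, so the notion does not depend on the frame.

Write $V\sim_lV'$ if $V'=\Rot_l(\vartheta)V+sS_l$ for some $\vartheta,s$. Take $o\in\ell_l$ and identify $a_l^\perp$ with $\C$. Let $\omega_\perp,v_\perp$ be the perpendicular components of $\omega,V(o)$, and let $v_a=a_l\cdot V(o)$. Then
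\begin{align}\label{rel}
V\sim_lV'\quad\Longleftrightarrow\quad v_a'=v_a\ \text{ and }\ (\omega_\perp',v_\perp')=e^{i\vartheta}(\omega_\perp,v_\perp)\text{ for some }\vartheta.
\end{align}
The \emph{axis forms} of $\ell_l$ are the combinations of $|V(x)|^2$ with $x\in\ell_l$. They are spanned by $|V(o)|^2$, $a_l\cdot(V(o)\times\omega)$ and $|\omega_\perp|^2$, and they agree on related twists. Moving an axis form across its joint therefore leaves $M$ unchanged. This is the familiar regrouping of inertial parameters \cite{observability}.

\paragraph{Parameter sets} We compare
\begin{align*}
\PP&=\{\Theta:f(\Phi_l)\succ0\text{ for all }l\},&\M&=\{\Theta:M(q,\Theta)\succ0\text{ for all }q\},\\
\Ps&=\{\Theta:Z(\Phi_l)\succ0\text{ for all }l\},&\N&=\{\Theta:M(q,\Theta)=0\text{ for all }q\}.
\end{align*}
The elements of $\PP$ are \emph{physically consistent}: they are realized by nonnegative mass densities \cite{wensing,kr}. Those of $\Ps$ are \emph{semi-consistent}. We have $\PP\subset\Ps\subset\M$, and $\M$ is open by compactness of the configuration torus. Two vectors are \emph{equivalent} if they differ by an element of $\N$. Throughout, $\Theta_\circ\in\PP$ is a fixed vector.

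\paragraph{Constraints} Three nonnegative inertial forms will serve to select motions. A \emph{pin} $|V(O)|^2$ vanishes if the point $O$ is at rest. A \emph{rod} $|\omega\times u|^2$ vanishes if $\omega\parallel u$. A \emph{plane} $(\omega\cdot\nu)^2$ vanishes if $\omega\perp\nu$. Pins and rods satisfy $f\succeq0$, so they are limits of solid bodies.

\begin{lemma}\label{lem:rod}
Let $V_l^*=V_{l-1}^*+sS_l$ with $\omega_l^*\nparallel a_l$, and let $c_l=a_l\cdot V_l^*(o)$ for $o\in\ell_l$. The twists related to $V^*_{l-1}+y$ by $\sim_l$ that have $\omega\parallel\omega_l^*$ are exactly
\begin{align}
V_l^*+y\qquad\text{and}\qquad-\big(V_l^*+\varrho_l(y)\big),\qquad\text{where }\varrho_l(y)=y-2(a_l\cdot y+c_l)a_l.
\end{align}
\end{lemma}
\begin{proof}
Since $|\omega_\perp|\neq0$ is preserved, $\omega=\pm\omega_l^*$ and $\vartheta\in\{0,\pi\}$ in \eqref{rel}. A half turn followed by a change of sign restores $\omega_\perp,v_\perp$ and reverses $v_a=c_l+a_l\cdot y$.
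\end{proof}

Call three consecutive axes \emph{spatial} if they are neither all parallel nor concurrent. Overlapping triples share two distinct lines. Hence an arm with $n\ge3$ that is neither planar nor spherical has a spatial triple.

\begin{lemma}\label{lem:triple}
Let $\ell_{j-2},\ell_{j-1},\ell_j$ be spatial, and let the links before $j-2$ be at rest.
\begin{enumerate}
\item[(i)] Some twist of link $j-1$ has $\omega\nparallel a_j$ and vanishes nowhere on $\ell_j$.
\item[(ii)] For $l\ge j$, the span of the twists of link $l$ contains the hyperplane $H_l$ on which $v_a=0$ at $\ell_l$. For $l>j$, this span is $\R^6$.
\end{enumerate}
\end{lemma}
\begin{proof}
The twists of link $j-1$ are $s\Rot_{j-1}(\vartheta)S_{j-2}+s'S_{j-1}$. Along with (i), we find in their span a twist with $\omega_\perp=0\ne v_\perp$ at $\ell_j$.

If $\ell_{j-2}\parallel\ell_{j-1}$, we obtain all planar twists, and $a_j\nparallel a_{j-1}$. They include a rotation about a line skew to $\ell_j$ and a translation not along $a_j$. If $\ell_{j-2}$ and $\ell_{j-1}$ meet in $O$, then $O\notin\ell_j$ and we obtain all rotations about $O$. Take one whose axis is skew to $\ell_j$, and the one with $\omega=a_j$. If the two axes are skew, the twists with $ss'\ne0$ have nonzero pitch and vanish nowhere, which gives (i). Averaging over $\vartheta$ shows that the span contains the translation along $a_{j-1}$. This translation has $\omega_\perp=0\ne v_\perp$ unless $a_{j-1}\parallel a_j$, in which case $S_{j-1}$ does.

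Thus the pairs $(\omega_\perp,v_\perp)$ span $\C^2$ over $\C$. The span of the twists of link $j$ contains $S_j$ and is invariant under $\Rot_j$, so it contains $\C^2\oplus\R S_j=H_j$. At the next axis, a hyperplane projects onto a subspace of $\C^2$ of real dimension at least three, so the argument repeats. For $l>j$, the span contains the distinct hyperplanes $H_{l-1}$ and $H_l$.
\end{proof}

\section{Arms on which physical consistency is necessary}\label{sec:converse}
\begin{theorem}\label{thm:converse}
\begin{enumerate}
\item[(a)] For $n\ge2$, $\M=\PP+\N$ holds if and only if the arm is planar.
\item[(b)] For $n\ge3$, $\M=\Ps+\N$ holds if and only if the arm is planar or spherical.
\item[(c)] If $n\ge3$ and the arm is neither planar nor spherical, there is $\Theta^*\in\M$ with $f(\Phi_l^*)\succeq0$ for all $l$, and a linear functional $\Lambda$ that vanishes at $\Theta^*$ and on $\N$ but is positive on $\Ps$.
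\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sufficiency in (a) and (b), for any $n$.} All link twists lie in the three-dimensional space $\mathcal V$ of planar twists or of rotations about the center. Consider the axis forms $W_l=|V(o_l)|^2$ with $o_l\in\ell_l$ in the planar case, and $W_l=|\omega\times a_l|^2$ in the spherical case. On $\mathcal V$, the relation $V\sim_lV'$ is equivalent to $W_l(V)=W_l(V')$.

Given $\Theta\in\M$, choose $\varepsilon>0$ with $\Theta-\varepsilon\Theta_\circ\in\M$, and let $E_l$ be the forms of this vector. Put $\mu_1=\mu_{n+1}=0$, and for $2\le l\le n$ put
\[
\mu_l=\inf\Big\{\sum_{k\ge l}E_k(V_k):V_l\in\mathcal V,\ W_l(V_l)=1,\ V_{k-1}\sim_kV_k\text{ for }k>l\Big\}.
\]
Every such tail completes a motion in which link $l-1$ has the twist $S_{l-1}/\sqrt{W_l(S_{l-1})}$ and the earlier links rest. Hence $\mu_l$ is finite. The forms $E_l'=E_l+\mu_{l+1}W_{l+1}-\mu_lW_l$ give the same mass matrix as the $E_l$. By the definition of $\mu_l$, homogeneity and continuity, $E_l'\ge0$ on $\mathcal V$ for $l\ge2$, and $E_1'(S_1)\ge0$.

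Now add $\varepsilon\Theta_\circ$ back, and add a large multiple of $W_1$ to link $1$. The latter does not change $M$, and $W_1$ vanishes on $\mathcal V$ only along $S_1$. All forms are then positive definite on $\mathcal V$, and only their restrictions to $\mathcal V$ matter. In the spherical case, the restriction is $\omega^\top I\omega$ with $I\succ0$ about the center, and $m=1$, $h=0$ complete it to a semi-consistent link. In the planar case with axes along $e_3$, it is determined by $m>0$, $h_1$, $h_2$ and $I_{33}>(h_1^2+h_2^2)/m$. These values are realized by a homogeneous ball.

\emph{Necessity in (a).} Let $a_{j-1}\nparallel a_j$. Add the form $(\omega\cdot a_j)^2$ to link $j$ of $\varepsilon\Theta_\circ$. The result lies in $\M$; suppose that it is equivalent to an element of $\PP$. Lock the joints after $j$, so that links $j,\dots,n$ of that element form a body with density $\rho\ge0$. Let $d(x)$ be the distance to $\ell_j$. Moving joint $j$ alone gives $\int\rho d^2\ge1$. Next take $\dot q_{j-1}=1$, $\dot q_j=-a_{j-1}\cdot a_j$ and all other rates zero. Then $\omega_j\cdot a_j=0$, so the energy is $O(\varepsilon)$ for all $q_j$. However, the mean over $q_j$ of $(a_j\cdot V_j(x))^2$ is at least $\frac12|a_{j-1}\times a_j|^2d(x)^2$. Integration against $\rho$ gives a contradiction for small $\varepsilon$.

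\emph{Proof of (c), which implies necessity in (b).} Take a spatial triple and a twist $V$ as in Lemma~\ref{lem:triple}(i), produced by a twist $U\in\R S_{j-2}$ of link $j-2$. For a suitable $o\in\ell_j$, we have $|V(o+sa_j)|^2=\kappa^2+w^2s^2$ with $\kappa,w>0$. In an orthonormal frame at $o$ with third vector $a_j$, define for $0<\vartheta<\pi/2$
\[
V^\vartheta:\qquad v=\kappa(\cos\vartheta,0,\sin\vartheta),\qquad\omega=w(1,0,-\cot\vartheta).
\]
Since $v\cdot\omega=0$, this is a pure rotation. It has the same speed as $V$ at every point of $\ell_j$. Yet its ratio $|v_a|/|\omega_\perp|$, which is invariant under $\sim_j$ and scaling, varies with $\vartheta$.

We define $\Theta^*$ as follows. The links before $j-2$ are physically consistent, and link $j-2$ has the zero form. If $\ell_{j-2},\ell_{j-1}$ are coplanar, then $V$ is a pure rotation, and link $j-1$ gets two pins on its axis. If they are skew, it gets a rod along the angular velocity of $V$; here an angular velocity determines at most two twists of link $j-1$. In either case, the attainable twists on which this form vanishes lie on at most two lines, and the nonzero ones have $\omega\nparallel a_j$. Choose $\vartheta$ such that the ratio of $V^\vartheta$ differs from theirs and the axis of $V^\vartheta$ is not a joint axis. Give each link $l\ge j$ two pins on that axis.

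In a motion of zero energy, the links before $j-2$ rest and $V_j\in\R V^\vartheta$. The ratios force $V_{j-1}=V_j=0$. Then $V_{j-2}\in\R S_{j-2}\cap\R S_{j-1}=\{0\}$, and successively $V_l\in\R S_l\cap\R V^\vartheta=\{0\}$ for $l>j$. Thus $\Theta^*\in\M$. The functional
\[
\Lambda(\Theta)=E_{j-2}(U)+E_{j-1}(V)+\sum_{l\ge j}E_l(V^\vartheta)
\]
vanishes at $\Theta^*$ and is positive on $\Ps$. It is unchanged when an axis form is moved across a joint $l\ge j$.

Finally, let $\Theta\in\N$, and suppose that its forms beyond some link $l\ge j$ are zero. The sum \eqref{motion} does not depend on $\dot q_l$, so by Lemma~\ref{lem:triple}(ii), $S_l$ is orthogonal to $H_l$ with respect to $E_l$. With the origin on $\ell_l$, this says $h\parallel a_l$ and $Ia_l=0$. Hence $E_l$ is an axis form plus a traceless quadratic form in $\omega_\perp$. The latter is zero because the sum does not depend on $q_l$. We may therefore move $E_l$ to link $l-1$. Doing so for $l=n,\dots,j$ turns $\Lambda(\Theta)$ into the sum \eqref{motion} for a true motion, which is zero.
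\end{proof}

Recall from \cite{kr} that a trajectory $\Theta(t)$ is \emph{upper bounded and uniformly physically consistent} if the eigenvalues of all $f(\Phi_l(t))$ stay in a compact subset of $(0,\infty)$.

\begin{corollary}\label{cor:time}
On a planar arm, $\Theta(t)$ satisfies \eqref{bounds} for some $0<\alpha_1\le\alpha_2<\infty$ if and only if it is equivalent at all times to an upper bounded, uniformly physically consistent trajectory. That trajectory can be chosen as smooth as $\Theta$. On a spherical arm, the same holds with $Z$ in place of $f$.

On every other arm with $n\ge3$, some upper bounded trajectory is physically consistent at all times and satisfies \eqref{bounds}, while no equivalent trajectory is uniformly physically consistent or uniformly semi-consistent.
\end{corollary}
\begin{proof}
On a planar arm, the open convex set $\PP$ projects onto $\M/\N$. A partition of unity combines local affine sections into a smooth section $\M/\N\to\PP$. The classes that satisfy \eqref{bounds} form a compact set, and its image is a compact subset of $\PP$. Conversely, compact subsets of $\PP$ satisfy \eqref{bounds}. The spherical case is the same with $\Ps$.

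For the last claim, take $\Theta^*+e^{-t}\Theta_\circ$. Along every equivalent trajectory, $\Lambda$ tends to zero. A uniformly consistent or semi-consistent trajectory stays in $\varepsilon\Theta_\circ+\Ps$ for some $\varepsilon>0$, where $\Lambda\ge\varepsilon\Lambda(\Theta_\circ)>0$.
\end{proof}

\begin{remark}
In case (c), the parameters lost by the tests of \cite{yoshida,sousa,wensing} include the nonempty open set $\M\cap\{\Lambda<0\}$. This applies to every revolute arm that can give its end-effector six degrees of freedom.
\end{remark}

\section{Structural properties of the exact condition}\label{sec:exact}
\subsection{Computing the uniform bounds}
For constant parameters, the best constants in \eqref{bounds} are $\alpha(\Theta)=\min_q\lambda_{\min}(M(q,\Theta))$ and $-\alpha(-\Theta)$. The \emph{snake arm} has axes through $o_l=(l,0,0)$, directed along $e_2$ for odd $l$ and along $e_3$ for even $l$.

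\begin{theorem}\label{thm:hard}
For the snake arm, with $n$ and a rational $\Theta$ as input, deciding $\Theta\in\M$ is coNP-hard, even if all $f(\Phi_l)\succeq0$. Approximating $\alpha(\Theta)$ within any constant factor is NP-hard, even if $\Theta\in\PP$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Partition} \cite{karp}: given positive even integers $s_1,\dots,s_{k-1}$ with $k\ge2$, decide whether $\sum\pm s_i=0$ for some signs. Put $n=2k$, $\beta_1=\frac12$ and $\beta_{i+1}=s_i-\beta_i$, so that $|\beta_i|\ge\frac12$. Let
\[
\omega_l^*=(0,\beta_{\lceil l/2\rceil},\gamma_l),\qquad\gamma_1=\gamma_n=0,\qquad\gamma_l=1\text{ otherwise}.
\]
Then $\omega_l^*-\omega_{l-1}^*\parallel a_l$ and $|\omega_l^*\times a_l|\ge\frac12$ for $l\ge2$. Let $\Theta$ consist of rods along the $\omega_l^*$ and one pin on link $n$ at $P=o_n+e_1/(2\beta_k)$.

Suppose that all rods vanish on a motion. If $\dot q_1=0$, the motion is zero. Otherwise, scale it to $\dot q_1=\beta_1$ and change signs so that link $l$ has angular velocity $\omega_l^*$. From $o_l$ to $o_{l+1}$, the velocity changes by $\omega_l^*\times e_1=(0,\gamma_l,-\beta_{\lceil l/2\rceil})$. By Lemma~\ref{lem:rod}, each joint may keep or reverse its component along $a_l$. The possible velocities of $P$ are therefore
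\[
\big(0,\ \pm1\pm2\pm\dots\pm2+1,\ \pm\tfrac12\pm s_1\pm\dots\pm s_{k-1}-\tfrac12\big),
\]
with independent signs and $k-2$ twos. The second component can always be made zero. The third is an integer, and it can be made zero exactly if a partition exists. This proves the first claim.

Suppose that no partition exists, and put $B=n+\sum s_i$. Let a motion with $|\dot q|=1$ have $\dot q^\top M\dot q=\delta^2$. Then $\omega_l=\Omega_l\omega_l^*+O(\delta)$, and \eqref{rel} gives $|\Omega_l|=|\Omega_1|+O(n\delta)$. If $\delta$ is below a sufficiently high fixed power of $1/B$, it follows that $|\Omega_1|\ge B^{-O(1)}$. Moreover, $(q,\dot q)$ is then within $B^{O(1)}\delta$ of a motion with the same $\Omega_1$ on which the rods vanish exactly. That motion has $|V_n(P)|\ge|\Omega_1|$, which contradicts $|V_n(P)|\le\delta$ for the given one. Hence $\alpha(\Theta)\ge B^{-O(1)}$.

If a partition exists, then $\alpha(\Theta+\varepsilon\Theta_\circ)\le\varepsilon n^{O(1)}$, where we let $\Theta_\circ$ have $m=1$, $h=0$, $I=\mathrm I_3$ about each $o_l$. An $\varepsilon$ of polynomial bit length separates the two cases by any constant factor, and $\Theta+\varepsilon\Theta_\circ\in\PP$.
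\end{proof}

In particular, deciding whether the physically consistent trajectory $\Theta+e^{-t}\Theta_\circ$ satisfies \eqref{bounds} is coNP-hard. The difficulty disappears once an absolute margin is allowed.

\begin{theorem}\label{thm:approx}
Let the frame of link $l$ have its origin on $\ell_l$, with consecutive origins at most one unit apart. For $0<\varepsilon<1$, there is an acyclic graph with $(n/\varepsilon)^{O(1)}$ edges, whose lengths are linear in $\Theta$, such that its shortest path length $\tilde\alpha(\Theta)$ satisfies
\begin{align}
|\tilde\alpha(\Theta)-\alpha(\Theta)|\le\varepsilon\|\Theta\|_\infty\qquad\text{for all }\Theta.
\end{align}
For rational kinematic data, the graph can be built in time polynomial in $n/\varepsilon$ and the size of the data.
\end{theorem}
\begin{proof}
In these frames, \eqref{motion} reads $V_l=X_l(q_l)V_{l-1}+\dot q_lS_l$. Products of consecutive $X_l$ represent rigid displacements by at most $n$, so they have norm $O(n)$. Restrict $q_l\in[-4,4]$ and $\dot q_l$ to $\eta\mathbb Z$, where $\eta\le1/(3n)$. After each step, round the twist to a point $\tilde V_l\in\eta\mathbb Z^6$ within $O(\eta)$.

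The nodes are the reachable triples $(l,\tilde V_l,\sigma_l)$ with $\sigma_l=\sum_{k\le l}\dot q_k^2\le2$. An edge is a choice of $(q_l,\dot q_l)$ and has length $E_l(\tilde V_l)$. Paths start at $(0,0,0)$ and must end with $|\sigma_n-1|\le3n\eta$. All twists are $O(n^2)$, so the size of the graph is $(n/\eta)^{O(1)}$. The rounding errors accumulate to $O(n^2\eta)$. Hence every path is within $n^{O(1)}\eta$ of a motion with $|\dot q|=1$, and every such motion is that close to a path. Take $\eta=\varepsilon n^{-C}/C$ with a large constant $C$.
\end{proof}

A lower bound on a shortest path is equivalent to the existence of node potentials. Therefore $\tilde\alpha(\Theta)\ge\alpha_1+\varepsilon\|\Theta\|_\infty$ is a system of polynomially many linear inequalities with auxiliary variables. It implies $\alpha(\Theta)\ge\alpha_1$, and it holds whenever $\alpha(\Theta)\ge\alpha_1+2\varepsilon\|\Theta\|_\infty$.

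\subsection{Nonexistence of exact linear matrix inequalities}
A \emph{spectrahedral shadow} is a set $\{\xi:A(\xi,\eta)\succeq0\text{ for some }\eta\}$, where $A$ is an affine symmetric matrix function. Strict LMIs are covered as well. The class is closed under linear images and preimages, intersections, closures and convex duality; see \cite{scheiderer}. In particular, $\PP+\N$ and $\Ps+\N$ are spectrahedral shadows.

\begin{definition}
A \emph{segment} is a set of consecutive joints. A configuration is \emph{regular} for it if its joint twists span $\R^6$. The segment is \emph{dexterous} if it has a regular configuration and can give the link after it every orientation relative to the link before it.
\end{definition}
By analyticity, the regular configurations of a dexterous segment are open and dense.

\begin{theorem}\label{thm:nolmi}
There is an absolute constant $K$ such that, for every arm containing $K$ disjoint dexterous segments, neither $\M$ nor its closure is a spectrahedral shadow.
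\end{theorem}

The proof is in the Appendix. It uses pins, rods and planes to pass one angular velocity along the arm, whatever its geometry, and to read off functions of this velocity at several joints. For an orthonormal pair $a,b\in\R^3$ with $b\cdot e_3\ne0$, these functions are
\[
\phi_{a,b}(x)=|b\cdot\omega|\,|a\times\omega|,\qquad\omega=(x_1,x_2,1).
\]
They are analytic near $x=0$, and they carry the following obstruction.

\begin{lemma}\label{lem:obstruction}
There is a finite list of such pairs $(a^k,b^k)$, $k=1,\dots,k_0$, such that every sufficiently close list has the following property. For all semialgebraic $D$ with nonempty interior in a sufficiently small neighborhood of $0\in\R^2$, the cone
\begin{align}\label{cone}
\mathcal C=\Big\{(Q,c):\deg Q\le2,\ Q(x)\ge\sum_k|c_k|\,\phi_{a^k,b^k}(x)\text{ for all }x\in D\Big\}
\end{align}
is not a spectrahedral shadow.
\end{lemma}

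A \emph{periodic design} is an infinite chain whose Denavit--Hartenberg parameters are periodic in $l$. Its first $n$ joints form an arm for every $n$.

\begin{corollary}\label{cor:dichotomy}
If a periodic design is planar or spherical, then $\M=\Ps+\N$ for all $n$. Otherwise, $\M$ is not a spectrahedral shadow for any sufficiently large $n$.
\end{corollary}
\begin{proof}
The first claim is contained in the proof of Theorem~\ref{thm:converse}. For the second, it suffices to find one dexterous segment. Spatial triples recur periodically, so take six disjoint groups, each consisting of a spatial triple and the next joint. Choose the joint angles from the tip backward. By Lemma~\ref{lem:triple}(ii), each group can contribute a joint twist outside the span of the later ones, unless that span is already $\R^6$. This gives a regular configuration.

A segment attains all orientations if the angle between its first and last axis attains all values in $[0,\pi]$. Over two periods, we can place all axis directions in one plane with the signed twist angles canceling in pairs, which gives the angle $0$. Reversing the sign of one twist angle that is not a multiple of $\pi$ gives an angle $\gamma>0$. By connectedness, all of $[0,\gamma]$ is attained, and $\lceil\pi/\gamma\rceil$ double periods attain $[0,\pi]$.
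\end{proof}

\begin{remark}
In the generalized robotics equation of \cite{kr}, time dependency of $\Theta$ contributes $-\frac12\dot q^\top M(q,\dot\Theta)\dot q$ to the rate of change of $\frac12\dot q^\top M\dot q$. The closure of $\M$ is thus also the set of rates $\dot\Theta$ for which this term never injects energy. Theorem~\ref{thm:nolmi} rules out an exact LMI for this set as well.
\end{remark}

\section{Conclusion and related work}\label{sec:conclusion}
Among serial revolute arms with at least three joints, link-wise positivity captures positive definiteness of the mass matrix exactly on the planar and spherical ones. Among periodic designs, these are also the only ones that have an exact LMI at every length. With an absolute margin, however, linear certificates of polynomial size exist for all arms with bounded link lengths.

The sufficient directions that we reverse are due to \cite{yoshida,sousa,wensing,kr}. The constants $\mu_l$ in Theorem~\ref{thm:converse} are a scalar case of the articulated-body recursion \cite{featherstone}, and the transfer of inertia across joints is analyzed in \cite{observability}. The use of \textsc{Partition} recalls the hardness of folding a ruler \cite{ruler}. Theorem~\ref{thm:approx} is a discretized dynamic program in the spirit of \cite{bienstock}. Lemma~\ref{lem:obstruction} rests on Scheiderer's criterion and his idea of rescaling a nonnegative polynomial that is not a sum of squares \cite{scheiderer}; see \cite{fawzi} for an application to quantum states. The polynomial we use is due to Choi and Lam \cite{choilam}.

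Equivalence here refers to the mass matrix only, and we have not treated joint limits, prismatic joints or rotor inertias. The constant $K$ and the exponent in Theorem~\ref{thm:approx} are far from optimized. Whether the usual six- and seven-joint arms admit an exact LMI, necessarily different from physical consistency, is not decided by our results.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:obstruction}}
\paragraph{A polynomial that is not a sum of squares} The polynomial $S=x_1^4+x_1^2x_2^4+x_2^2-3x_1^2x_2^2$ is nonnegative by the inequality of arithmetic and geometric means. By its Newton polygon, a decomposition into squares could only use the monomials $x_1^2$, $x_1x_2^2$, $x_2$, $x_1x_2$. The coefficient of $x_1^2x_2^2$ would then be nonnegative, so $S$ is not a sum of squares. Sums of squares of bounded degree form a closed cone. Hence we can fix $\delta>0$ such that $P=S+\delta(1+x_1^4+x_2^8)$ is not one either.

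Give $x_1^ix_2^k$ the weight $2i+k$, and let $\mathcal J$ be the space of polynomials of weight at most $8$. The polynomials $P_\varepsilon(x)=\varepsilon^8P(x_1/\varepsilon^2,x_2/\varepsilon)\in\mathcal J$ satisfy
\[
P_\varepsilon\ge\delta(x_1^4+x_2^8),\qquad P_\varepsilon\to P_0=(1+\delta)x_1^4+x_1^2x_2^4+\delta x_2^8\quad\text{as }\varepsilon\to0.
\]

\paragraph{Choice of the pairs} Consider the convex cone in $\mathcal J$ generated by the polynomials of degree at most two and the Taylor polynomials at $0$ of all $-\phi_{a,b}$. We claim that $P_0$ is an interior point. Otherwise, there is a functional $\Gamma=\sum_{2i+k\le8}\gamma_{ik}\partial_1^i\partial_2^k|_0\ne0$, without terms of order at most two, such that $\Gamma P_0\le0$ and $\Gamma\phi_{a,b}\le0$ for all pairs. Let $L(\partial)$ be its part of highest order $d\ge3$.

For $z,\nu\in\R^2$ with $|\nu|=1$ and $\nu\cdot z>0$, take $a$ along $(-\varepsilon z,1)$ and $b$ along $(\nu,\varepsilon\,\nu\cdot z)$. Then $\varepsilon^{-2}\phi_{a,b}(\varepsilon x)$ converges near $x=0$, with all derivatives, to
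\[
\nu\cdot(x+z)\,|x+z|=\tfrac13\,\nu\cdot\nabla|x+z|^3.
\]
Passing to the limit in $\varepsilon^{d-2}\Gamma\phi_{a,b}\le0$ shows that $g(z)=L(\partial)|z|^3$ satisfies $\nu\cdot\nabla g(z)\le0$ whenever $\nu\cdot z>0$. Thus $g$ is radial and nonincreasing in $|z|$.

In complex notation, $\partial^k\bar\partial^{d-k}|z|^3$ is a nonzero multiple of $|z|^{3-d}e^{i(d-2k)\arg z}$. Hence $d$ is even and $L=c\Delta^{d/2}$ with $c\ne0$. This operator contains $\partial_1^d$, so the weight restriction forces $d=4$. Then $g=9c/|z|$, whence $c>0$ and $\Gamma P_0=24c(1+\delta)>0$. This contradiction proves the claim.

It follows that finitely many pairs suffice. For them, the linear map from $(Q,c)$ to the Taylor polynomial in $\mathcal J$ of $p=Q-\sum c_k\phi_{a^k,b^k}$ is onto, and $P_0$ has a preimage with all $c_k>0$. Both properties persist for nearby pairs and nearby expansion points $x^0$. For all small $x^0$ and $\varepsilon$, we therefore find uniformly bounded $(Q,c)$ with $c_k>0$ and
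\begin{align}\label{jet}
p(x^0+z)=P_\varepsilon(z)+O\big((|z_1|^{1/2}+|z_2|)^9\big).
\end{align}
The right-hand side is nonnegative on a disc whose radius does not depend on $x^0$ or $\varepsilon$. So if $D$ lies close enough to $0$ and $x^0\in D$, then $(Q,c)\in\mathcal C$.

\paragraph{Contradiction} We use (\cite{scheiderer}, Theorem~3.3), composed with a semialgebraic section of the morphism occurring there. It says that if the closed conic hull of a semialgebraic set is a spectrahedral shadow, then all linear forms that are nonnegative on the set are sums of squares from one finite-dimensional space of semialgebraic functions on it.

The cone $\mathcal C$ is dual to the conic hull of the points $(1,x,xx^\top,(\pm\phi_{a^k,b^k}(x))_k)$ with $x\in D$. If $\mathcal C$ were a spectrahedral shadow, all the above $p$ would thus be sums of squares from one finite-dimensional space $\mathcal U$ of semialgebraic functions on $D$. Choose an interior point $x^0$ of $D$ at which all of $\mathcal U$ is analytic. Take a basis $u_i$ of the germs at $x^0$ whose parts of lowest weight, $p_i$ of weight $w_i$, are linearly independent. Locally uniformly, and by \eqref{jet},
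\[
\varepsilon^{-w_i}u_i\big(x^0+(\varepsilon^2z_1,\varepsilon z_2)\big)\to p_i(z),\qquad\varepsilon^{-8}p\big(x^0+(\varepsilon^2z_1,\varepsilon z_2)\big)\to P(z).
\]
The rescaled $p$ have positive semidefinite Gram matrices in the rescaled bases. Integration over a disc shows that these matrices are bounded. A limit of them expresses $P$ as a sum of squares of polynomials, a contradiction.\qed

\subsection*{Proof of Theorem~\ref{thm:nolmi}}
\paragraph{Reduction} Let $\mathcal K$ be the convex cone generated by the functionals $\Theta\mapsto\dot q^\top M(q,\Theta)\dot q$. Those with $|\dot q|=1$ form a compact set and are positive at $\Theta_\circ$. Hence $\mathcal K$ is closed and dual to $\M$. Assign nonnegative inertial forms to the links, and call a motion \emph{admissible} if they all vanish on it. The admissible motions generate the intersection of $\mathcal K$ with a hyperplane. If $\M$ or its closure is a spectrahedral shadow, then so is
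\begin{align}\label{face}
\{\Theta:\dot q^\top M(q,\Theta)\dot q\ge0\text{ on all admissible motions}\}.
\end{align}
We choose the forms so that \eqref{cone} is a linear preimage of \eqref{face}.

\paragraph{Layout} Starting from the base, choose $i$ with $a_i\nparallel a_{i+1}$, then three dexterous segments after joint $i+1$, and then $j$ beyond them with $a_{j-1}\nparallel a_j$. Let $\ell_j,\dots,\ell_{j'}$ be the maximal run of parallel axes starting at $\ell_j$. Links $i,\dots,j-1$ are the \emph{source}. From link $j'$ on, cut the arm into blocks of consecutive links, named
\[
\text{station }0,\ \text{wire }0,\ \text{station }1,\ \dots,\ \text{wire }k_0,\ \text{station }k_0+1.
\]
Joints between links of one block are \emph{inner}; the adjacent ones are its \emph{entry} and \emph{exit}. The inner joints of each wire contain three dexterous segments. Those of each station contain one, except that the last station is a single link. Every dexterous segment has nonparallel consecutive axes, so an absolute number $K$ of segments suffices for this layout. The links before $i$ get positive definite forms, and the links after the last station get zero. We choose the reference configuration block by block.

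\paragraph{Step 1: Pinned links} Let a pin $O$ lie off an axis with direction $a$, and let $o$ be its foot on the axis. An \emph{adapted frame} is a right-handed orthonormal frame $(e_1',e_2',a)$ with $O=o+re_1'$, where $r\ne0$ may have either sign. A rotation about $O$ whose angular velocity has adapted coordinates $\xi$ satisfies
\begin{align}\label{pin}
\omega_\perp=\xi_1+i\xi_2,\qquad v_\perp=-ir\xi_3,\qquad v_a=r\xi_2.
\end{align}
By \eqref{rel}, its class up to sign determines $\xi_1^2,\xi_2^2,\xi_3^2,\xi_1\xi_3,\xi_2\xi_3$. Hence
\begin{align}\label{unique}
\text{the class up to sign determines }\pm\xi\text{ if }\xi_3\ne0\text{ or }\xi_1\xi_2=0.
\end{align}
Moreover, every twist related to such a rotation satisfies
\begin{align}\label{quartic}
v_a^2|v_\perp|^2=r^2(v_\perp\cdot\omega_\perp)^2.
\end{align}

\paragraph{Step 2: The source produces a thin cone of angular velocities} Take $O_0\in\ell_{j-1}\setminus\ell_j$, at the foot of the common normal if these axes are skew. Then $S_{j-1}$ is a rotation about $O_0$ with $\xi_1\xi_2=0$ at $\ell_j$.

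Make the three segments of the source regular. Choose joint rates whose twists $V_l^*$, starting from $V_{i-1}^*=0$, satisfy $V_{j-1}^*(O_0)=0$ and $\omega_l^*\nparallel a_l$ for $i<l<j$. The first condition defines a linear space of rates, so it suffices to meet each of the others separately. If $l$ is at most the first joint of the last segment, use joints $i,i+1$ and cancel their twist with that segment. Otherwise, let the first segment produce a suitable rotation about $O_0$.

Put rods along $\omega_l^*$ on links $i+1,\dots,j-1$, with three exceptions chosen as follows. Near the reference motion, normalized by $\omega_{j-1}=\omega_{j-1}^*$, the directions of the $\omega_l$ with $i<l<j-1$ determine the joint variables analytically. They thus determine $y$ in $V_{j-1}=V_{j-1}^*+y$. Changing the rates of one regular segment produces any small $y$ and alters only directions inside that segment. Hence we can pick one link in each segment, and one tangent to its direction, such that the three derivatives of $y$ are independent. On these links, replace the rod by the plane spanned by $\omega_l^*$ and that tangent. After a small perturbation, this plane does not contain $a_{l+1}$.

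On admissible motions, we now have $|\omega_l|\le C|\omega_l\times a_{l+1}|\le C|\omega_{l+1}|$ for $i\le l<j-1$ and some constant $C$. Thus $\omega_{j-1}$ bounds all rates of the source. The twists that the source can give link $j-1$ are therefore $\Omega(V_{j-1}^*+y)$ with $\Omega\in\R$ and $y\in Y$, where $Y$ is bounded and contains a neighborhood of $0$. Changing the last rod to the direction $\omega_{j-1}^*+ta_{j-1}$ affects only $\dot q_{j-1}$ and turns these twists into
\begin{align}\label{source}
\Omega\,(V_{j-1}^*+tS_{j-1}+y),\qquad\Omega\in\R,\ y\in Y.
\end{align}

Place $\ell_j,\dots,\ell_{j'}$ in one plane with $O_0$, successively farther from $O_0$, and pin links $j,\dots,j'$ at $O_0$. Then $S_{j-1}$ has $\xi_1\xi_2=0$ at all these axes. Let $D_t$ be the semialgebraic cone of the resulting angular velocities $\omega$ of link $j'$. For large $t$, it has nonempty interior, because every rotation about $O_0$ near $V_{j-1}^*+tS_{j-1}$ is related at $\ell_j$ to a twist \eqref{source}. As $t\to\infty$, its directions converge uniformly to $\pm a_{j-1}$. Indeed, with $\Omega t=\pm1$, the twists \eqref{source} tend to $\pm S_{j-1}$, those of the pinned links stay bounded by \eqref{pin}, and \eqref{unique} identifies their limits. We choose coordinates for $\omega$ with $a_{j-1}=e_3$ and fix $t$ at the very end.

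\paragraph{Step 3: Stations rotate the angular velocity} All links of station $k$ are pinned at one point $O_k$. Suppose that $O_k$ is on no inner axis and that the angular velocity is perpendicular to none. By \eqref{unique}, the links then share one twist up to sign, and the rigid continuation is admissible. Up to sign, the adapted coordinates at the exit are obtained from those at the entry by a rotation $B_k\in\mathrm{SO}(3)$. For $k=0$, they are $\pm B_0\omega$.

For $1\le k\le k_0$, the attainable $B_k$ are dense. Given a rotation with $|B_{33}|<1$, dexterity lets us make the entry and exit directions satisfy $a\cdot a'=B_{33}$. There are then frames with third vectors $a,a'$ that differ by the given rotation. Turn them slightly about $a,a'$, so that the second vector of each is not perpendicular to the third vector of the other. The two planes through the axes, normal to the second vectors, then meet in a line parallel to neither axis. Any $O_k$ on this line and off both axes makes both frames adapted.

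Call $B_k\cdots B_0e_3$ the \emph{marked vector} of station $k$. For $k\le k_0$, we require that its segment is regular, that $O_k$ is on no inner or exit axis, and that the marked vector is neither parallel nor perpendicular to any such axis. These conditions are open, and small changes of the joint angles achieve them. Indeed, if the last two hold at $\ell_l$, they hold at $\ell_{l+1}$ for all but finitely many $q_l$. If $a_{l+1}\nparallel a_l$, this is true even when the vector is perpendicular to $a_l$. For station $0$, start with $q_{j'}$. For the others, start by turning the station about its entry axis, with $O_k$ and the entry frame held in place.

We choose the stations in order. For $1\le k\le k_0$, we make the second and third rows of $B_k\cdots B_0$ as close as required to $b^k$ and $a^k$ from Lemma~\ref{lem:obstruction}. The last station is pinned anywhere off its entry axis. At a regular configuration, the relative pose of the end links of a station can be perturbed arbitrarily. Consequently, the pin in its first link, the pin in its last link and $B_k$ can be perturbed independently. We never move the first pin of station $0$.

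\paragraph{Step 4: Wires copy the angular velocity} Make two segments of a wire regular, and use the third to give its entry and exit axes the same direction $a$. Let $o,r$ and $o',r'$ be the feet and radii of the adjacent pins, and put $\lambda=r/r'$. Take a unit vector $e\perp a$ that is parallel to no inner axis. Choose rates such that the first link rotates about $o$ with angular velocity $e$, and the last about $o'$ with angular velocity $\lambda e$. We can also achieve $\omega_l^*\nparallel a_l$ at all inner joints. Indeed, the possible rates form an affine space, and each single condition is met by moving only a regular segment on one side of joint $l$. Put rods along the $\omega_l^*$, and use the frame $(e,a\times e,a)$.

Let the preceding station have exit coordinates $\xi$, scaled to $\xi_1^2+\xi_2^2=1$. By \eqref{rel} and \eqref{pin}, the first link of the wire has the twist $V^*_{\rm first}+y$ or $-(V^*_{\rm first}+\bar y)$, where
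\[
y=r(-\xi_2\xi_3,\,-\xi_1\xi_3,\,\xi_2),\qquad\bar y=(y_1,y_2,-y_3).
\]
These points lie on the quartic $F(y)=y_3^2(y_1^2+y_2^2)-r^2y_1^2=0$. The polynomial $F$ is irreducible, since $y_1^2+y_2^2$ is not a square. By Lemma~\ref{lem:rod}, the last link has, up to sign, the twist $V^*_{\rm last}+g(y)$ or $V^*_{\rm last}+g(\bar y)$. Here $g$ ranges over the finitely many ordered subproducts of the reflections $\varrho_l$.

If $g$ is the identity or the map $y\mapsto\bar y$, then \eqref{pin} and $r'\lambda=r$ show that this twist is related to the rotation about the next pin with entry coordinates $\pm\lambda\xi$. By \eqref{unique}, there is no other continuation when $\xi_3\ne0$. For any $g$, a continuation requires $F(g(y))=0$ or $F(g(\bar y))=0$, by \eqref{quartic}. If $F\circ g$ is not a multiple of $F$, irreducibility shows that this fails for all $\xi$ outside a closed nowhere dense cone.

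Suppose that $F\circ g$ is a multiple of $F$. The terms of degree four show that the orthogonal linear part of $g$ preserves the line $\R a$. Those of degree three give $g(0)=0$, and those of degree two show that $g$ is diagonal. The linear parts form a finite set that does not depend on $e$, $o$ or $o'$. A generic $e$ therefore leaves only those that act on $a^\perp$ as plus or minus the identity. To exclude the minus sign, move the two pins along $a$ by $s$ and $s/\lambda$. This adds the same translation $d=s\,a\times e$ to all reference twists and changes $g(0)$ by $-2d$. For a suitable small $s$, we thus have $g(0)\ne0$. Only the identity and $y\mapsto\bar y$ remain.

Having done this for all wires, perturb $B_0,\dots,B_{k_0}$ in turn so that the marked vectors avoid the exceptional cones. Then, for all $\omega$ with direction near $\pm e_3$, admissible continuations exist, and in all of them the exit coordinates of station $k$ are
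\begin{align}\label{copy}
\xi=\pm\kappa_kB_k\cdots B_0\,\omega
\end{align}
with constants $\kappa_k\ne0$. If $\omega=0$, all stations and wires are at rest, because no pin lies on an entry or inner axis and no rod is parallel to the preceding axis.

\paragraph{Step 5: Reading off the functions} On the first link of wire $k\in\{1,\dots,k_0\}$, consider the inertial form $(a\times e)\cdot(V(o)\times\omega)$. It takes the values $y_3$ and $-y_3$ on the two twists of Step~4. Without the scaling, these values are $\pm r\xi_2\sqrt{\xi_1^2+\xi_2^2}$. Both signs extend to admissible motions, independently for different $k$.

Now let link $j'$ have the angular velocity $(x_1,x_2,1)$. By \eqref{copy}, the values of this form are a fixed nonzero multiple of $\pm\phi_{a^k,b^k}(x)$, for a list of pairs as close as required to the one in Lemma~\ref{lem:obstruction}. Choose $t$ so large that $D=\{x:(x,1)\in D_t\}$ lies in the neighborhood required by that lemma and by Step~4. Restrict \eqref{face} to the parameters that consist of a quadratic form in $\omega$ on link $j'$ and multiples of the $k_0$ forms above. After rescaling the multiples, this restriction is exactly the cone \eqref{cone}, which is not a spectrahedral shadow.\qed

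\begin{thebibliography}{99}
\bibitem{yoshida} K. Yoshida and W. Khalil, ``Verification of the positive definiteness of the inertial matrix of manipulators using base inertial parameters,'' \emph{Int. J. Robot. Res.}, vol.~19, 2000.
\bibitem{sousa} C. D. Sousa and R. Cortes\~ao, ``Physical feasibility of robot base inertial parameter identification: A linear matrix inequality approach,'' \emph{Int. J. Robot. Res.}, vol.~33, 2014.
\bibitem{traversaro} S. Traversaro, S. Brossette, A. Escande, and F. Nori, ``Identification of fully physical consistent inertial parameters using optimization on manifolds,'' in \emph{IEEE/RSJ IROS}, 2016.
\bibitem{wensing} P. M. Wensing, S. Kim, and J.-J. E. Slotine, ``Linear matrix inequalities for physically consistent inertial parameter identification: A statistical perspective on the mass distribution,'' \emph{IEEE Robot. Autom. Lett.}, vol.~3, 2018.
\bibitem{lee} T. Lee, J. Kwon, and F. C. Park, ``A natural adaptive control law for robot manipulators,'' in \emph{IEEE/RSJ IROS}, 2018.
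\bibitem{kr} T. Kaufmann and J. Reger, ``On robotic manipulators with time-dependent inertial parameters: From physical consistency to boundedness of the mass matrix,'' arXiv preprint, December 2025.
\bibitem{ghorbel} F. Ghorbel, B. Srinivasan, and M. W. Spong, ``On the uniform boundedness of the inertia matrix of serial robot manipulators,'' \emph{J. Robot. Syst.}, vol.~15, 1998.
\bibitem{oaki} J. Oaki, K. Yamane, K. Inami, and S. Sakaino, ``Reproducible dynamic parameter identification for a low-cost robot arm: A positive-definiteness audit for model acceptance,'' \emph{IEEE Access}, vol.~14, 2026; arXiv:2605.15949.
\bibitem{observability} P. M. Wensing, G. Niemeyer, and J.-J. E. Slotine, ``A geometric characterization of observability in inertial parameter identification,'' arXiv:1711.03896.
\bibitem{karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, 1972.
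\bibitem{scheiderer} C. Scheiderer, ``Spectrahedral shadows,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~2, 2018; arXiv:1612.07048.
\bibitem{featherstone} R. Featherstone, \emph{Rigid Body Dynamics Algorithms}. Springer, 2008.
\bibitem{ruler} J. Hopcroft, D. Joseph, and S. Whitesides, ``On the movement of robot arms in 2-dimensional bounded regions,'' \emph{SIAM J. Comput.}, vol.~14, 1985.
\bibitem{bienstock} D. Bienstock and G. Mu\~noz, ``LP formulations for polynomial optimization problems,'' \emph{SIAM J. Optim.}, vol.~28, 2018.
\bibitem{fawzi} H. Fawzi, ``The set of separable states has no finite semidefinite representation except in dimension $3\times2$,'' \emph{Commun. Math. Phys.}, vol.~386, 2021.
\bibitem{choilam} M.-D. Choi and T.-Y. Lam, ``Extremal positive semidefinite forms,'' \emph{Math. Ann.}, vol.~231, 1977.
\end{thebibliography}
\end{document}
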